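# Dynamical scaling laws and the exact master curve of deep ReLU networks in the kernel regime, for linear and nearly linear teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

D'Amico, Bocchi and Negri observed three regularities when the test error of a deep classifier is plotted against its growing norm. The early curve is a power law independent of the dataset size $P$, the optimal norm is a power of $P$, and the rescaled curves collapse. We prove all three for ReLU networks of any depth in the infinite-width kernel regime, trained by gradient flow on the logistic loss. Inputs lie on a sphere of fixed dimension $d\ge7$, labels are noiseless, and the task satisfies a regularity condition. We verify this condition for linear teachers and nearby odd nonlinear ones, with any smooth positive input density whose derivative across the linear decision boundary is not identically zero. We find the learning curve to leading order, including its overfitting branch. After a bounded initial transient the error decays as $\lambda^{-2}$ in the kernel norm $\lambda$. Its minimum over the rest of training is of order $P^{-2d/(5d-2)}$, reached at $\lambda\asymp P^{d/(5d-2)}$, and the master curve is an explicit integral over the decision boundary. Below the interpolation scale, gradient flow has the same learning curve as fixed-norm minimization with $r_d$ times more data, where $r_d>1$ depends only on $d$.

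## 1 Introduction

Neural scaling laws usually describe a trained model (Hestness et al., 2017). D'Amico et al. (2025) proposed that they arise from laws that hold during training. Plotting the test error $\epsilon$ against a norm $\lambda$ of the network, they found, up to additive constants,

$$
\epsilon\simeq k_1\lambda^{-\gamma_1}\ \text{ early in training},\qquad \lambda_{\rm opt}\simeq k_2P^{\gamma_2},\qquad \epsilon/\epsilon_{\rm opt}\simeq\Phi(\lambda/\lambda_{\rm opt}).
$$

Together these give $\epsilon_{\rm opt}\propto P^{-\gamma_1\gamma_2}$. They attribute the laws to a *training-time implicit bias*: at each moment, the model resembles the minimizer of the loss at its current norm.

Their evidence for deep networks is experimental. Their analytical support is a replica calculation for the fixed-norm perceptron, which differs from the deep networks in one important respect. Its early error is proportional to $P^{-1/2}$, so there is no common early curve until that factor is divided out. They leave open a quantitative version of the bias and an analogous theory for deep architectures.

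This paper gives both for deep ReLU networks in the kernel regime, in dimension $d\ge7$, on the regular tasks defined below. We keep the noiseless teacher and replace the student by a deep network. We assume neither Gaussian features nor a power law in the data. Section 2 gives the **learning curve of the actual training dynamics**. Section 3 derives the **three dynamical scaling laws** and an **exact form of the training-time implicit bias**. Section 4 discusses their scope. All proofs are in the Appendix.

**Related works.** Wu et al. (2025) compare gradient descent with the regularization path for convex losses. They bound the ratio of norms by constants and the angle by $\pi/4$, which is too coarse to compare vanishing test errors. Sharper comparisons are known for least squares (Ali et al., 2019), as are solvable dynamical scaling models (Bordelon et al., 2024). For classification, Cui et al. (2022) and Chen et al. (2026) obtain exponents in linear models with a prescribed power-law structure.

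The growth $\lambda\propto t^{1/3}$ and the role of a thin layer around the decision boundary appear, for single-layer students, in Liu et al. (2026) and Kühn et al. (2026). The closest geometric picture is that of Paccolat et al. (2020). For maximum-margin classification with a Laplace-type kernel, their scaling argument predicts the error $P^{-d/(3d-2)}$. The length scales in Appendix G are theirs. Our subject is the trajectory before that endpoint. We use the kernel asymptotics of Bietti and Bach (2021), and Lemma 2 is a hypersurface version of the leverage-score asymptotics of Pauwels et al. (2018).

## 2 Learning curves of infinitely wide deep networks

**Model definition in the teacher–student scenario.** Fix $d\ge7$. The inputs $x_1,\dots,x_P$ are independent, with a smooth positive density $\rho$ on $S^d\subset\mathbb R^{d+1}$. The labels are $y=\operatorname{sign}f^*(x)$. The teacher $f^*$ is smooth, and its gradient does not vanish on the nonempty decision boundary $\Gamma=\{f^*=0\}$. We write $\mathbb E$ for the mean over a fresh input and $\hat{\mathbb E}$ for the mean over the sample.

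The student is a fully connected ReLU network with $L\ge2$ layers and trainable biases initialized at zero. In the kernel limit (Jacot et al., 2018), it is described by $K_x=k(x\cdot\,)$, where $k=k^{(L)}$ and

$$
q^{(1)}(u)=u,\quad k^{(1)}(u)=1+u,\quad q^{(l+1)}=\varphi_1(q^{(l)}),\quad k^{(l+1)}=1+q^{(l+1)}+k^{(l)}\varphi_0(q^{(l)}).
$$

Here $\varphi_0(\cos\vartheta)=1-\vartheta/\pi$ and $\varphi_1(\cos\vartheta)=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$. Let $\mathcal H$ be the reproducing kernel Hilbert space, with norm $\|\cdot\|$. Training is gradient flow on $\hat{\mathcal L}(f)=\hat{\mathbb E}\log(1+e^{-yf})$ from zero output:

$$
\dot f_t=\hat{\mathbb E}\big[y\,\sigma(-yf_t(x))K_x\big],\qquad f_0=0,\qquad \sigma(u)=(1+e^{-u})^{-1}. \tag{1}
$$

The test error is $\epsilon=\Pr(yf_t(x)\le0)$. The norm $\lambda=\|f_t\|$ is the distance of the linearized network's weights from initialization. We use the clock $\tau=(3t)^{1/3}$.

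**Regular tasks.** The network will grow along a fixed profile, $f_t\approx\tau g$. Consider a function $g\in\mathcal H\cap C^4$ with $yg>0$ off $\Gamma$, whose normal slope $a=\partial_ng$ is smooth and positive on $\Gamma$. Near $\Gamma$, use as coordinates the nearest point $\omega\in\Gamma$ and the value $z=g(x)$. Write the input law as $p(\omega,z)\,d\omega\,dz$, and set $w=p(\cdot,0)=\rho/a$.

We call the task **regular** if there are such a $g$ and a smooth function $b\not\equiv0$ on $\Gamma$ with

$$
\frac{\pi^2}{6}\int_\Gamma\partial_z(p\phi)\,d\omega=\langle g,\phi\rangle+\int_\Gamma b\,\phi\,d\omega\qquad\text{for all }\phi\in\mathcal H. \tag{2}
$$

This is the stationarity equation of $\frac12\|g\|^2+\frac{\pi^2}6\int_\Gamma\rho/\partial_ng$ among functions vanishing on $\Gamma$. It involves neither time nor the sample. The function $b$ is the unbalanced force that displaces the learned boundary.

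**Proposition 1.** *Let the teacher be linear, and suppose that $\partial_n\rho$ is not identically zero on $\Gamma$. Then the task is regular at every depth, with $b=\pi^2\partial_n\rho/(6a^2)$. With the same density and depth, it remains regular for every odd teacher sufficiently close to the linear one in $C^\infty$.*

**Main result 1: The learning curve.** Let $Z$ be a standard Gaussian variable, and define

$$
\mathcal E_P(\tau)=\int_\Gamma\mathbb E_Z\max\left\{\frac{|b(\omega)|}{\tau^2},\ c_*\,w(\omega)^{1-\frac1{2d}}\,|Z|\,\frac{\tau^{\frac12-\frac1d}}{\sqrt P}\right\}d\omega,\qquad \gamma_\infty=\frac d{3d-2}. \tag{3}
$$

The constant $c_*>0$ depends only on $d$ and $L$, and is identified in Appendix D.

**Theorem 1.** *Consider a regular task with $d\ge7$. For all $\delta,\varepsilon>0$ there is a constant $\tau_1$ such that, with probability tending to one as $P\to\infty$,*

$$
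\left|\frac{\lambda}{\|g\|\tau}-1\right|\le\varepsilon\quad\text{and}\quad\left|\frac{\epsilon}{\mathcal E_P(\tau)}-1\right|\le\varepsilon\qquad\text{for all }\tau_1\le\tau\le P^{\gamma_\infty-\delta}.
$$

*If $\delta$ is small enough, then also $\epsilon\ge P^{-\gamma_\infty-81d\delta}$ at all later times.*

The two entries in (3) have a simple meaning. Only about $P/\tau$ examples, those within distance $1/\tau$ of $\Gamma$, contribute to the gradient. Their mean force displaces the boundary by order $\tau^{-2}$. The network also resolves about $N=\tau^{2-2/d}$ modes along $\Gamma$, and fitting them to these examples displaces the boundary randomly by order $(N/P\tau)^{1/2}$. At the interpolation scale $\tau=P^{\gamma_\infty}$ there is one example per mode.

## 3 Scaling laws and training-time implicit bias

**Main result 2: Dynamical scaling laws.** Set

$$
\gamma_1=2,\qquad\gamma_2=\frac d{5d-2},\qquad\gamma=\gamma_1\gamma_2=\frac{2d}{5d-2}.
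$$

The function $\mathcal E_1$ is strictly convex in $\log\tau$ and diverges at $0$ and $\infty$. Let $s_0$ be its unique minimizer.

**Theorem 2.** *Consider a regular task with $d\ge7$, and fix a sufficiently large constant $\tau_1$. Let $(\lambda_{\rm opt},\epsilon_{\rm opt})$ be the norm and error at a minimizer of the error over all times $\tau\ge\tau_1$. The following hold in probability as $P\to\infty$.*

1. *For $1\ll\lambda\ll P^{\gamma_2}$, we have $\epsilon\sim k_1\lambda^{-\gamma_1}$, where $k_1=\|g\|^2\int_\Gamma|b|$ is independent of $P$.*
2. *We have $\lambda_{\rm opt}\sim s_0\|g\|P^{\gamma_2}$ and $\epsilon_{\rm opt}\sim\mathcal E_1(s_0)P^{-\gamma_1\gamma_2}$.*
3. *Uniformly over all times at which $\lambda/\lambda_{\rm opt}$ lies in a fixed compact subset of $(0,\infty)$,*

$$
\frac{\epsilon}{\epsilon_{\rm opt}}-\Phi\Big(\frac{\lambda}{\lambda_{\rm opt}}\Big)\to0,\qquad\Phi(s)=\frac{\mathcal E_1(s_0s)}{\mathcal E_1(s_0)}.
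$$

We exclude a bounded initial interval because the infinite-data boundary could pass through $\Gamma$ by accident at an early time. The master curve falls as $s^{-2}$ and rises as $s^{1/2-1/d}$. Depth affects the constants and the profile, but none of the exponents.

**Main result 3: Comparison with fixed-norm minimizers.** Let $\epsilon^{\rm fix}(\lambda)$ be the test error of the minimizer of $\hat{\mathcal L}$ subject to $\|f\|=\lambda$.

**Theorem 3.** *For each $d\ge7$ there is a number $r_d>1$, independent of depth and task, with the following property. For every regular task and all $\delta,\varepsilon>0$ there is $\lambda_1$ such that, with probability tending to one,*

$$
\left|\frac{\epsilon^{\rm fix}(\lambda)}{\mathcal E_{P/r_d}(\lambda/\|g\|)}-1\right|\le\varepsilon\qquad\text{for all }\lambda_1\le\lambda\le P^{\gamma_\infty-\delta}.
$$

In this range, the static problem therefore predicts $k_1$, the exponents and $\Phi$ exactly. Its best error exceeds that of gradient flow by the factor $r_d^{\gamma}$.

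## 4 Discussion

**Summary of results.** For regular tasks in the kernel regime, with $d\ge7$:

- One formula gives the decay, the minimum and the overfitting branch of the learning curve.
- The three dynamical laws hold, with exponents fixed by the dimension.
- The trajectory and the fixed-norm minimizers have the same curve, up to a constant factor in the dataset size.

**Possible implications.** Formula (3) suggests why the perceptron of D'Amico et al. behaves differently from their deep networks. Symmetric inputs give $b=0$, and a perceptron has a fixed number $N$ of modes. What remains is $(N/P\tau)^{1/2}$, which is their perceptron law. In our model the common early curve comes from the force $b$, and overfitting comes from the growth of $N$.

Since $\gamma>\gamma_\infty$, the product $\gamma_1\gamma_2$ describes the best checkpoint and does not describe the end of training. Measurements of scaling exponents should distinguish the two.

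**Limitations and possible extensions.** The model has no feature learning, and its norm is the kernel norm rather than spectral complexity. We do not claim that its exponents are those measured on images. We have not proved regularity for arbitrary smooth boundaries, and the sign condition on $g$ may fail for some of them. The restriction $d\ge7$ supplies the derivatives used in the expansion across $\Gamma$. From the interpolation scale onward we prove only the lower bound needed to locate the optimum.

**Final remarks.** In this model the exponents follow from two local facts: the logistic loss concentrates on the decision boundary, and the ReLU kernel has a cusp. The natural next question is how feature learning changes the number of boundary modes resolved at a given norm.

# Appendix

Constants $c,C>0$ may depend on the task, the depth and fixed auxiliary parameters. They never depend on $P$ or on time.

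## A The kernel and the proof of Proposition 1

**Kernel facts.** The derivative of $\varphi_1(\cos\vartheta)$ is $-(1-\vartheta/\pi)\sin\vartheta$. Hence $\arccos\varphi_1(\cos\vartheta)$ is analytic on $[0,\pi]$, with derivative $1$ at $0$ and $0$ at $\pi$. By induction, $k(\cos\vartheta)$ is analytic on $[0,\pi]$, with derivative $-c_L=-L(L-1)/\pi$ at $0$ and $0$ at $\pi$. In particular,

$$
\|K_x-K_{x'}\|^2\le C|x-x'|,\qquad|\nabla^jK_{x'}(x)|\le C_j\big(\min_\pm|x\pm x'|\big)^{1-j}\quad(j\ge1). \tag{4}
$$

The recursion also shows that all Taylor coefficients of $k$ are positive, and that $k'\ge2^{2-L}\varphi_0$. Thus $k'(x\cdot x')\ge c|x+x'|$.

We use Theorem 1 of Bietti and Bach (2021) in the following case. Suppose a dot-product kernel is smooth on $(-1,1)$ and has convergent expansions in powers of $(1\mp u)^{1/2}$ at $\pm1$, with a square-root term only at $+1$. Then its eigenvalue in degree $l$ on $S^d$ is asymptotic to a constant times $l^{-d-1}$, and that constant depends only on $d$ and the coefficient of this term.

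Consequently $\mathcal H=H^{(d+1)/2}(S^d)$ with equivalent norms. Let $\|\cdot\|_{\rm Lap}$ be the norm for the kernel $c_Le^{-|x-x'|}$. The ratio of the eigenvalues of the two kernels tends to one, so $\|\phi\|^2-\|\phi\|_{\rm Lap}^2$ is a compact quadratic form.

We also use a standard fact (Hsiao and Wendland, 2008). A weakly singular kernel on $\Gamma$ whose singular part has a homogeneous expansion starting in degree $j$ defines a classical pseudodifferential operator of order $-j-(d-1)$. A leading term $-|\omega-\omega'|$ gives the principal symbol $c|\xi|^{-d}$, with $c>0$.

**Linear teacher.** Choose coordinates with $f^*(x)=x^{(0)}$. Define $\mathcal K\nu(\omega)=\int_\Gamma k'(\omega\cdot\omega')\nu(\omega')d\omega'$. For a probability density $\nu$, Jensen's inequality gives

$$
(\mathcal K\nu)^{-4}(\omega)\le C\int_\Gamma|\omega+\omega'|^{-4}\nu(\omega')\,d\omega',\qquad\int_\Gamma(\mathcal K\nu)^{-2}\ge c.
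$$

Since $d-1>4$, the map $\nu\mapsto\rho(\mathcal K\nu)^{-2}/\int_\Gamma\rho(\mathcal K\nu)^{-2}$ takes values in the probability densities with $L^2$ norm at most some constant. On this closed convex set, $\mathcal K\nu$ is uniformly positive. Also $\mathcal K:L^2\to C(\Gamma)$ is compact. Schauder's theorem gives a fixed point, and a scalar multiple of it solves

$$
\nu=\tfrac{\pi^2}6\,\rho\,(\mathcal K\nu)^{-2}. \tag{5}
$$

The operator $\mathcal K$ gains $d-2$ derivatives, so iterating (5) shows that $\nu$ is smooth.

Let $g$ represent the functional $\phi\mapsto\int_\Gamma\nu\,\partial_n\phi$ in $\mathcal H$. Explicitly,

$$
g(x)=x^{(0)}\int_\Gamma k'(x\cdot\omega')\nu(\omega')\,d\omega'.
$$

It has the sign of the teacher, and $a=\mathcal K\nu>0$. The derivatives of $x^{(0)}k'(x\cdot\omega')$ up to order four are $O((\min_\pm|x\pm\omega'|)^{-4})$. This is uniformly integrable over $\Gamma$, so $g\in C^4$. Reflection symmetry of $g$ gives $\partial_zp=a^{-2}\partial_n\rho$ on $\Gamma$. Now (2) follows from (5), with the stated $b$.

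**Nearby odd teachers.** Here $\Gamma=-\Gamma$ is a graph over the equator. Let $g$ represent $\phi\mapsto\int_\Gamma(\nu_0\phi+\nu\,\partial_n\phi)$. The restrictions of $g$, $\partial_ng$ and $\partial_n^2g$ to $\Gamma$ are weakly singular integrals of $\nu_0$ and $\nu$. Each operator involved is pseudodifferential, plus a lower-order one composed with the antipodal map. Each depends continuously on the graph.

Write $g|_\Gamma=S_0\nu_0+S_1\nu$. The operator $S_0$ is symmetric, injective and elliptic of order $-d$, so it is an isomorphism $H^j\to H^{j+d}$. The operator $S_1$ has order at most $-d$, because $\omega\cdot n(\omega')=O(|\omega-\omega'|^2)$. It vanishes for the equator. Put $\nu_0=-S_0^{-1}S_1\nu$. Then $g|_\Gamma=0$ and $\partial_ng=\mathcal K_\Gamma\nu$, where $\mathcal K_\Gamma:H^j\to H^{j+d-2}$ tends to $\mathcal K$ as $\Gamma$ tends to the equator.

At the equator, the linearization of (5) is $I+2(\nu/a)\mathcal K$. It is a compact perturbation of the identity, and it is injective because $\mathcal K\ge0$. The implicit function theorem in $H^j$, with $j$ large, therefore solves (5) with $\mathcal K_\Gamma$ in place of $\mathcal K$.

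As before, $\nu$ and $\nu_0$ are smooth and $g\in C^4$. Equation (2) holds with the smooth function $b=\frac{\pi^2}6\partial_zp-\nu_0$. The profile varies continuously in $C^1$, and $b$ varies continuously in the supremum norm. The sign conditions and $b\not\equiv0$ therefore persist. ∎

## B Estimates near the boundary

**Notation.** We index functions by $\tau$, and a prime on them denotes $d/d\tau$. In Appendices B–F, unless stated otherwise, $1\le\tau\le P^{\gamma_\infty-\delta}$. Set

$$
\kappa=1-\tfrac1d,\quad N=\tau^{2\kappa},\quad\eta=\sqrt{\tau N/P}\le P^{-\delta},\quad\zeta=\tau g(x),\quad\langle\zeta\rangle=1+|\zeta|.
$$

Then $\tau\mathcal E_P(\tau)\asymp\tau^{-1}+\eta$. Put $Y=(1+y)/2$ and $\chi(\zeta)=\mathbf 1_{\zeta>0}-\sigma(\zeta)$. The function $\chi$ is odd, and $\int\zeta\chi(\zeta)d\zeta=\pi^2/6$. Let $\omega(x)$ be a nearest point of $\Gamma$, and note that $\operatorname{dist}(x,\Gamma)\asymp|g(x)|$.

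From now on, $L^1$ and $L^2$ refer to the measure $w\,d\omega$ on $\Gamma$. Define

$$
T=\int_\Gamma K_\omega\otimes K_\omega\,w\,d\omega,\qquad R_\tau=(T+\tau^{-2})^{-1},\qquad\psi_\omega=R_\tau K_\omega,
$$

$$
\|\phi\|_\tau^2=\|\phi\|_{L^2}^2+\tau^{-2}\|\phi\|^2,\qquad[\phi]=\|\phi\|_{L^1}+\tau^{-1}\|\phi\|.
$$

The inner product associated with $\|\cdot\|_\tau$ satisfies $(\psi_\omega,\phi)_\tau=\phi(\omega)$.

**Probability conventions.** The mean over training sets is $\mathbf E$. We write $X\prec X'$ if, for each $\varepsilon>0$, with probability tending to one, $X\le P^\varepsilon X'$ for all values of the parameters at once. A quantity is $o(1)$ if, for each $\varepsilon$, with probability tending to one, its size is at most $\varepsilon$ for all $\tau\ge\tau_1(\varepsilon)$ in the range.

Our concentration bounds at fixed parameters fail with probability smaller than any power of $P$. The quantities involved are Hölder continuous in the parameters, with constants polynomial in $P$. Uniformity follows from a union bound over a fine grid.

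Besides Bernstein's inequality, in $\mathbb R$ and in Hilbert space, we use the inequality of Talagrand (1996). Let $F=\sup_h\sum_ih(x_i)$, with $|h|\le U$, and let $S^2=\mathbf E\sup_h\sum_ih(x_i)^2$. Then

$$
|F-\mathbf EF|\le C(S\sqrt s+Us)\quad\text{with probability at least }1-Ce^{-s}.
$$

For centered $h$, symmetrization and contraction give $S^2\le P\sup_h\mathbb Eh^2+CU\,\mathbf E\sup_h|\sum_ih(x_i)|$.

**Counting modes.** Let $\ell_j>0$ be the eigenvalues of $T$, with eigenfunctions $e_j$ normalized in $L^2$.

**Lemma 2.** *There is $c_0=c_0(d,L)>0$ with the following property. If $V(A)(1+A)/A$ is continuous on $[0,\infty]$, then as $\tau\to\infty$, uniformly on $\Gamma$,*

$$
\frac1N\sum_jV(\tau^2\ell_j)e_j(\omega)^2\to c_0\,w(\omega)^{\kappa-1}\int_0^\infty V(A)A^{-1-\kappa}dA.
$$

*Proof.* First take $V=A/(1+A)$. The sum is then

$$
\|\psi_\omega\|_\tau^2=\sup\{\phi(\omega)^2:\|\phi\|_\tau\le1\}.
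$$

For the kernel $c_Le^{-|x-x'|}$, the integral operator on $L^2$ is positive and elliptic, with principal symbol $cw|\xi|^{-d}$. The local Weyl law (Hörmander, 1968), applied to its inverse, states that uniformly in $\omega$,

$$
w(\omega)\sum_{\ell_j>\ell}e_j(\omega)^2\sim(2\pi)^{1-d}\operatorname{vol}\{\xi\in\mathbb R^{d-1}:cw(\omega)|\xi|^{-d}>\ell\}\qquad(\ell\to0).
$$

The right side is a constant times $(w/\ell)^\kappa$. Integration proves the claim for this kernel and this $V$.

Now let $\phi$ attain the supremum for either kernel. Then $\phi/\tau$ is bounded in $\mathcal H$ and tends to zero in $L^2$. It is also orthogonal, for that kernel, to all functions vanishing on $\Gamma$. It therefore tends weakly to zero along every sequence $(\tau,\omega)$ with $\tau\to\infty$. By compactness, $\tau^{-2}(\|\phi\|^2-\|\phi\|_{\rm Lap}^2)\to0$. Each maximizer is thus asymptotically feasible for the other problem, and the ratio of the suprema tends uniformly to one.

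Rescaling $\tau$ gives the claim for $V=A/(s+A)$, for each $s>0$. The functions $(1+A)/(s+A)$ span a dense subspace of $C[0,\infty]$, which completes the proof. ∎

The lemma and (4), together with $\sqrt\tau\le\tau^{-1/d}\sqrt N$, give

$$
|\phi(\omega)|\le C\sqrt N\|\phi\|_\tau,\qquad|\phi(x)-\phi(\omega(x))|\le C\tau^{-1/d}\sqrt{N|\zeta|}\,\|\phi\|_\tau. \tag{6}
$$

Fix a tube $|z|<z_0$ on which our coordinates are valid. Put $M\phi(\omega)=\sum_{j\le3}\sup_{|z|<z_0}|\partial_z^j\phi(\omega,z)|$. Since $\mathcal H\subset H^4$, the Sobolev inequality on normal segments gives $\|M\phi\|_{L^2}\le C\|\phi\|$. In the tube, $|\phi(x)|\le|\phi(\omega)|+|\zeta|M\phi/\tau$. Hence

$$
\tau\mathbb E[e^{-|\zeta|/2}\phi^2]\le C\|\phi\|_\tau^2,\qquad\tau\mathbb E[e^{-|\zeta|/2}|\phi|]\le C[\phi]. \tag{7}
$$

**A property of the logistic loss.** Its Bregman divergence is $D(s,h)=\int_0^h(\sigma(s+r)-\sigma(s))dr$. We have

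$$
|\partial_sD|\le D,\qquad s\,\partial_sD\le2D. \tag{8}
$$

The first bound follows from $|\sigma''|\le\sigma'$. For the second, assume $s>0$ by symmetry. If $h\ge-s$, concavity of $\sigma$ on $[0,\infty)$ gives $\partial_sD\le0$. If $h<-s$, then $\partial_sD\le\sigma'(s)|h|$, while convexity gives $D(s,h)\ge|h|D(s,-s)/s\ge|h|s\sigma'(s)/2$.

## C Training with infinite data

Let $\bar f$ solve $\bar f'=\tau^2\mathbb E[(Y-\sigma(\bar f))K_x]$, with $\bar f=0$ at $\tau=0$.

**Lemma 3.** *The function $\bar u=\bar f-\tau g$ satisfies*

$$
\sup_\tau\|\bar u\|<\infty,\qquad\|\tau\bar u-b/w\|_{L^2}\to0,\qquad\int_1^\infty\tau\|\bar u'\|^2d\tau<\infty.
$$

*Proof.* Let $\beta$ be a smooth extension of $b/w$, and put $\tilde f=\tau g+\beta/\tau$. Expand in $z$, using that $\chi$ and $\sigma''$ are odd and $\sigma'$ is even. Up to errors $O(\tau^{-2}\|\phi\|)$,

$$
\tau^2\mathbb E[\chi(\zeta)\phi]=\tfrac{\pi^2}6\int_\Gamma\partial_z(p\phi),\qquad\tau\mathbb E[\sigma'(\zeta)\beta\phi]=\int_\Gamma b\phi,\qquad\mathbb E[\sigma''(\zeta)\beta^2\phi]=0.
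$$

Now expand $\sigma(\zeta+\beta/\tau)$ to second order, with remainder $O(\tau^{-3}e^{-|\zeta|})$. Equation (2) yields

$$
\big\|\tau^2\mathbb E[(Y-\sigma(\tilde f))K_x]-g\big\|\le C\tau^{-2}. \tag{9}
$$

Set $h=\bar f-\tilde f$ and $B(h)=\mathbb ED(\tilde f,h)$. Then $h'=-\tau^2\nabla B(h)+r$, with $\|r\|\le C\tau^{-2}$. By convexity,

$$
\tfrac12(\|h\|^2)'+\tau^2B\le\|r\|\|h\|.
$$

So $h$ is bounded and $\int_1^\infty\tau^2B<\infty$.

Since $\tau\tilde f'-\tilde f$ is bounded, (8) bounds the explicit time derivative of $B$ above by $CB/\tau$. Using $\tau^2\nabla B=r-h'$, we obtain

$$
(\tau^3B)'+\tfrac\tau2\|h'\|^2\le C\tau^2B+C\tau^{-3}.
$$

The right side is integrable. Hence $\int\tau\|h'\|^2<\infty$ and $\tau^3B$ converges. Its limit is zero because $\int\tau^2B<\infty$.

Finally, $D(\tilde f,h)\ge ch^2$ on $|\zeta|\le1$, as $h$ is uniformly bounded. The average of $h(\omega,\cdot)$ over $|z|\le1/\tau$ is $h(\omega)+O(\tau^{-2}Mh)$. Jensen's inequality gives $\|h\|_{L^2}^2\le C\tau B+C\tau^{-4}=o(\tau^{-2})$. Since $\bar u=\beta/\tau+h$, the lemma follows. ∎

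In particular, $\|\bar u\|_\tau\le C/\tau$. By (6) and the boundedness of $\bar u$,

$$
|\sigma(\bar f)-\sigma(\zeta)|+|\sigma'(\bar f)-\sigma'(\zeta)|\le C\tau^{-1/d}e^{-|\zeta|/2}. \tag{10}
$$

## D The linear response to a finite sample

Define

$$
\xi=\tau(\hat{\mathbb E}-\mathbb E)[\chi(\zeta)K_{\omega(x)}],\qquad v'=-\tau Tv+\tau\xi,\qquad v|_{\tau=0}=0.
$$

Solving this equation gives

$$
v=(\hat{\mathbb E}-\mathbb E)G_x,\qquad G_x=\tau\,m(\tau^2T,\zeta)\psi_{\omega(x)}, \tag{11}
$$

with the filter

$$
m(A,\zeta)=(1+A)\int_0^1s^2\chi(s\zeta)e^{-A(1-s^2)/2}ds.
$$

Splitting the integral at $s=1/2$ shows that $|m|\le C\langle\zeta\rangle^{-3}$. Also, $m(A,\zeta)\to\chi(\zeta)$ as $A\to\infty$.

The vectors $\tau v'$, $R_\tau\xi$ and $\tau R_\tau\xi'$ have the form (11) too. Their filters are

$$
(1+A)(3+2A\partial_A+\zeta\partial_\zeta)\frac m{1+A},\qquad\chi,\qquad\chi+\zeta\partial_\zeta\chi,
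$$

and they obey the same bound. The constant in (3) is

$$
c_*^2=c_0I[m],\qquad I[m]=\int_0^\infty\frac{A^{1-\kappa}}{(1+A)^2}\int_{\mathbb R}m(A,\zeta)^2\,d\zeta\,dA.
$$

**Lemma 4.** *The $\|\cdot\|_\tau$ norms of $v$, $\tau v'$, $R_\tau\xi$ and $\tau R_\tau\xi'$ are $\prec\eta$. Moreover,*

$$
|v(\omega)|\prec\eta,\qquad|v(x)-v(\omega(x))|\prec\eta\tau^{-1/d}\langle\zeta\rangle^{1/2}, \tag{12}
$$

$$
\|\beta/\tau+v\|_{L^1}=(1+o(1))\,\tau\mathcal E_P(\tau). \tag{13}
$$

*Proof.* For each filter, $\|G_x\|_\tau\le C\tau\sqrt N\langle\zeta\rangle^{-3}$, so $\mathbb E\|G_x\|_\tau^2\le C\tau N$. Bernstein's inequality proves the first claim.

Let $\|\phi\|_\tau\le1$. Then $(\phi,G_x)_\tau=\tau[m(\tau^2T,\zeta)\phi](\omega(x))$. Integrate in the tube with $p=w(1+O(|\zeta|/\tau))$, and use the bound on $G_x$ outside it. This gives

$$
\mathbb E(\phi,G_x)_\tau^2=\tau\int_{\mathbb R}\|m(\tau^2T,\zeta)\phi\|_{L^2}^2\,d\zeta+O(1),\qquad\mathbb E|(\phi,G_x)_\tau|\le C. \tag{14}
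$$

Bernstein's inequality now gives $|(\phi,v)_\tau|\prec\eta/\sqrt N$ for each fixed $\phi$. Applying this to the functionals in (6) proves (12).

Apply (14) to $\psi_\omega/\|\psi_\omega\|_\tau$, and Lemma 2 to $V=A^2(1+A)^{-2}\int m^2d\zeta$. Uniformly on $\Gamma$,

$$
\operatorname{Var}v(\omega)=(1+o(1))\,c_*^2w(\omega)^{\kappa-1}\eta^2.
$$

The independent summands of $v(\omega)$ are bounded by $C\eta^2$. By the Berry–Esseen theorem in Wasserstein distance, its law is within $C\eta^2$ of the centered Gaussian with the same variance. Since $\mathbb E_Z|s+s'Z|=\mathbb E_Z\max(|s|,|s'Z|)$, this proves (13) in expectation.

For concentration, write the $L^1$ norm as a supremum over test functions bounded by one. Divide the deterministic term equally among the $P$ summands. By (14) and $\mathbf E\|v\|_\tau\le C\eta$, Talagrand's inequality applies with $U\le C\eta^2/\sqrt N$ and $S^2\le C\eta^2/\sqrt N$. The deviation is thus $\prec\eta N^{-1/4}$. This is $o(\eta)$ for $\tau\ge P^{1/10}$, and $o(1/\tau)$ for smaller $\tau$. ∎

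## E The nonlinear flow follows the linear response

Write $u=f-\bar f$. Then $u'=-\tau\nabla W(u)$, where

$$
W(\phi)=J(\phi)-\tau(\hat{\mathbb E}-\mathbb E)[(Y-\sigma(\bar f))\phi],\qquad J(\phi)=\tau\hat{\mathbb E}D(\bar f,\phi).
$$

We have no useful pointwise bound on $u$ on the overfitting branch, so we cannot simply expand $W$. We instead bound $W$ below by a convex functional that nearly agrees with it at $v$.

**Lemma 5.** *Let $h(x,\cdot)$ be deterministic, vanish at zero, and have Lipschitz constant at most $e^{-|\zeta|/2}$. Uniformly over $\|\phi\|\le P^2$,*

$$
\tau\big|(\hat{\mathbb E}-\mathbb E)h(x,\phi(x))\big|\prec\eta(\eta+[\phi]).
$$

*Proof.* Decompose

$$
\phi=\int_\Gamma\phi(\omega)\psi_\omega\,w\,d\omega+\tau^{-2}R_\tau\phi.
$$

The last term has $\|\cdot\|_\tau$ norm at most $\|\phi\|/\tau$. In particular, $\|\phi\|_\tau\le C\sqrt N[\phi]$.

Let $\Xi(\phi)=\frac\tau P\sum_i\pm e^{-|\zeta_i|/2}\phi(x_i)$, with independent random signs. By (6), its norm dual to $\|\cdot\|_\tau$ has mean square at most $C\eta^2$. By (6) and (7), each $\Xi(\psi_\omega)$ has variance and summands at most $C\eta^2$. Thus $\mathbf E\sup_\omega|\Xi(\psi_\omega)|\le C\eta\log P$. The decomposition gives

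$$
\mathbf E\sup_{[\phi]\le s}|\Xi(\phi)|\le Cs\eta\log P.
$$

Symmetrization and contraction transfer this bound to the process in the statement. On this ball, that process has summands at most $Cs\eta^2$ and variance at most $Cs^2\eta^2$. Apply Talagrand's inequality and a union bound over dyadic $s\ge\eta$. ∎

**Short times.** By convexity, $\|u\|'\le\tau^2\|(\hat{\mathbb E}-\mathbb E)[(Y-\sigma(\bar f))K_x]\|$. Bernstein's inequality and Lemma 4 give

$$
\|u\|+\|v\|\prec\tau^{5/2}P^{-1/2}. \tag{15}
$$

For $\tau\le P^{1/10}$, this is $o(1/\tau)$.

**The comparison functional.** Now let $\tau\ge P^{1/20}$. Define $\mu$ by $\mu^{10}=P^{-\min(\delta,1/(20d))}$, so that $\eta\le\mu^{10}$ and $\tau^{-1/d}\le\mu^{10}$. Set $\theta=\eta/\mu$. Let $H_\theta(s)$ equal $s^2/2$ for $|s|\le\theta$, and $\theta|s|-\theta^2/2$ otherwise. Put

$$
W_0(\phi)=\int_\Gamma H_\theta(\phi)\,w\,d\omega-\langle\xi,\phi\rangle.
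$$

By (12), $|v|\le\theta/2$ on $\Gamma$ with probability tending to one. On that event, $v'=-\tau\nabla W_0(v)$.

**Lemma 6.** *Uniformly over $\|\phi\|\le P^2$,*

$$
W_0(\phi)-W(\phi)\prec\mu^8\eta(\eta+[\phi]),\qquad W(v)-W_0(v)\prec\mu^8\eta^2.
$$

*Proof.* Consider first the linear terms. Replacing $Y-\sigma(\bar f)$ by $\chi(\zeta)$ costs $\prec\tau^{-1/d}\eta(\eta+[\phi])$, by (10) and Lemma 5. By (4) and Bernstein's inequality,

$$
\big\|\tau(\hat{\mathbb E}-\mathbb E)[\chi(\zeta)(K_x-K_{\omega(x)})]\big\|\prec P^{-1/2}.
$$

Since $P^{-1/2}\|\phi\|\le\tau^{-1/d}\eta[\phi]$, the linear terms agree to the required accuracy.

Next, $|\sigma''|\le\sigma'$ implies $D(s,h)\ge e^{-\theta}\sigma'(s)H_\theta(h)$. Starting from $\tau\hat{\mathbb E}[\sigma'(\bar f)H_\theta(\phi)]$, make three changes.

1. Replace $\hat{\mathbb E}$ by $\mathbb E$. By Lemma 5, the cost is $\prec\theta\eta(\eta+[\phi])$.
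2. Replace $\sigma'(\bar f)$ by $\sigma'(\zeta)$, restrict to the tube, and replace $p$ by $w$. By (7) and (10), the cost is $O(\theta\tau^{-1/d}[\phi])$.
3. Apply Jensen's inequality on each normal segment, with weight $\sigma'(\zeta)d\zeta$. This weight is even and has mass $1-O(e^{-c\tau})$. The weighted average of $\phi$ is $\phi(\omega)+O(\tau^{-2}M\phi)$. The result is at least $\int H_\theta(\phi)w-C\theta[\phi]/\tau$.

The factor $e^{-\theta}$ costs at most $\theta^2[\phi]\le\mu^8\eta[\phi]$. This proves the first bound.

For $\phi=v$, (12) gives $|v|\le\theta$ wherever $|\zeta|\le\log^2P$. There, $D(\bar f,v)\le e^\theta\sigma'(\bar f)H_\theta(v)$. Elsewhere, $D(\bar f,v)\le Cv^2e^{|v|-|\zeta|}$ is smaller than any power of $P$. Steps 1 and 2 are two-sided. In place of step 3, use (12), at a cost $\prec\theta\eta\tau^{-1/d}$. ∎

**Lemma 7.** *For $P^{1/10}\le\tau\le P^{\gamma_\infty-\delta}$,*

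$$
[u-v]\prec\mu\eta,\qquad J(u)\prec\eta^2.
$$

*Proof.* The bound $\|u\|\le C\tau^3$ allows us to use Lemmas 5 and 6. Set

$$
\Delta=u-v,\qquad X=W(u)-W_0(v),\qquad\tilde X=X+\langle v',\Delta\rangle/\tau.
$$

At a point of $[-\theta/2,\theta/2]$, the Bregman divergence of $H_\theta$ is at least $H_{\theta/2}$. Also $H_{\theta/2}(h)\ge s|h|-s^2/2$ for $0<s\le\theta/2$. For every such $s$, Lemma 6 therefore gives

$$
s\|\Delta\|_{L^1}-Cs^2-\tilde X\prec\mu^8\eta(\eta+[\Delta]). \tag{16}
$$

Convexity gives $\langle u',\Delta\rangle\le-\tau(W(u)-W(v))$. Hence

$$
\tfrac12(\|\Delta\|^2)'+\tau\tilde X\prec\mu^8\eta^2\tau. \tag{17}
$$

*Step 1: closeness in $\mathcal H$.* Take $s=\mu^4\eta$ in (16), which absorbs the $L^1$ term on the right. Combining with (17),

$$
(\|\Delta\|^2)'\prec\mu^8\eta(\eta\tau+\|\Delta\|).
$$

Integrate from $P^{1/20}$, where (15) gives $\|\Delta\|\prec P^{-3/8}$. For $\tau\ge P^{1/10}/2$ we have $\eta\tau\ge cP^{-3/10}$, so the initial value is negligible. Since $\|v'\|\prec\eta$, we obtain

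$$
\|\Delta\|\prec\mu^4\eta\tau,\qquad|X-\tilde X|\prec\mu^4\eta^2. \tag{18}
$$

*Step 2: a good time in every short window.* Integrate (17) over $[(1-\mu^4)\tau,\tau]$ and use (18). At some time in this window, $X\prec\mu^4\eta^2$.

*Step 3: propagation to the end of the window.* Let $\Lambda=1+\tau\|\bar u'\|$. Then $|\tau\bar f'-\bar f|\le C\Lambda$ everywhere. At fixed $\phi$,

$$
\tau\partial_\tau W(\phi)=W(\phi)+\tau\hat{\mathbb E}[\tau\bar f'\,\partial_sD(\bar f,\phi)]+\tau(\hat{\mathbb E}-\mathbb E)[\tau\bar f'\sigma'(\bar f)\phi].
$$

By (8) and Lemma 5, this is $\prec\Lambda(J(\phi)+\eta[\phi]+\eta^2)$.

Lemma 4 shows that $W_0(v)=\frac12\|v\|_{L^2}^2-\langle\xi,v\rangle$ and $\tau$ times its derivative both have size $\prec\eta^2$. Taking $s=\eta$ in (16), and bounding the linear part of $W$ by Lemma 5, gives

$$
J(u)+\eta[u]\prec X_++\eta^2. \tag{19}
$$

The motion of $u$ decreases $W$. Therefore $\tau X'\prec\Lambda(X_++\eta^2)$. By Lemma 3 and Cauchy–Schwarz, the integral of $\Lambda/\tau$ over the window is at most $C\mu^2$. Gronwall's inequality, started at the good time, gives $X\prec\mu^2\eta^2$ at time $\tau$.

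Finally, use (16) with $s=\mu\eta$, together with (18) and (19). ∎

## F From boundary values to the test error

By (1), $f=\sum_i\alpha_iy_iK_{x_i}$. The coefficients $\alpha_i$ are nondecreasing in time and lie in $[0,t/P]$. We call them charges. Convex gradient flow from zero satisfies

$$
\hat{\mathcal L}(f_t)+\frac{\|f_t-\phi\|^2}{2t}\le\hat{\mathcal L}(\phi)+\frac{\|\phi\|^2}{2t}. \tag{20}
$$

To see this, integrate $\frac12\frac d{dt}\|f_t-\phi\|^2\le\hat{\mathcal L}(\phi)-\hat{\mathcal L}(f_t)$ and use that the loss decreases.

With $\phi=\tau g$, (20) and Bernstein's inequality give $\hat{\mathcal L}(f_t)\le C/\tau$. Also $\sum_i\dot\alpha_i\le\hat{\mathcal L}(f_t)$. Lemmas 3, 4 and 7 and (15) give $\|f\|\le C\tau$. Thus, with probability tending to one,

$$
\sum_i\alpha_i\le C\tau^2,\qquad\sum_i\alpha_i\operatorname{dist}(x_i,\Gamma)\le C\langle f,g\rangle\le C\tau. \tag{21}
$$

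Fix $C_1\ge2+\sup_\tau\|\bar u\|_\infty$, and let $\Omega=\{|\zeta|>C_1\}$. On this set, $y\bar f\ge2$.

**Lemma 8.** *We have $\Pr(x\in\Omega,\ yf\le0)\prec\eta^2/\tau$.*

*Proof.* For $\tau\le P^{1/10}$ the event is empty, by (15). For larger $\tau$ we use an adaptive partition, in the manner of Birman and Solomyak (1967).

Obtain dyadic cubes on $S^d$ by radial projection from the faces of a cube. Fix $\varepsilon>0$ and put $B=P^\varepsilon$. Call a cube $Q$ of side $r$ *heavy* if the charge within distance $Br$ of $Q\cup-Q$ exceeds $c/r$, where $c$ is small.

By (21), the number of heavy cubes of side $r$ within distance $2Br$ of $\Gamma\cup-\Gamma$ is at most

$$
CB^d\min(r^{1-d},r\tau^2)\le CB^dN.
$$

For any other heavy cube, the charges counted lie at distance at least $r$ from $\Gamma$. The second bound in (21) allows at most $CB^d\tau\le CB^dN$ such cubes. There are no heavy cubes once $r\tau^2$ is below a constant. Splitting heavy cubes repeatedly therefore produces a partition into at most $CB^dN\log P$ cubes, none of them heavy.

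On a cube of this partition, the contribution of the nearby charges oscillates by at most $1/4$, by (4). The remaining contribution differs from its Taylor polynomial of degree $j-1$ by at most $C_j\tau^2B^{1-j}$. This is below $1/4$ for a fixed $j=j(\varepsilon)$. So there is a polynomial $q$ with $|f-q|\le1/2$ on $Q$, and there

$$
\{yf\le0\}\subset\{yq\le\tfrac12\}\subset\{yf\le1\}.
$$

The sets $Q\cap\Omega\cap\{yq\le1/2\}$ form a class of bounded VC dimension. For such a class, with probability tending to one, each set has probability at most twice its sample frequency plus $C\log P/P$ (Boucheron et al., 2005, Section 5). Summing over the partition,

$$
\Pr(x\in\Omega,\ yf\le0)\prec\hat{\mathbb E}\mathbf 1_{\Omega\cap\{yf\le1\}}+N/P.
$$

On $\Omega\cap\{yf\le1\}$ we have $D(\bar f,u)\ge c$, so the first term is at most $CJ(u)/\tau$. Lemma 7 and $N/P=\eta^2/\tau$ finish the proof. ∎

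**Proof of the first part of Theorem 1.** Put $h=f-\tau g=\bar u+u$. Lemmas 3, 4 and 7 and (15) give

$$
\|h\|^2/\tau^2+\|h-\beta/\tau-v\|_{L^1}=o(\tau^{-1}+\eta). \tag{22}
$$

In particular, $\lambda=(1+o(1))\tau\|g\|$.

Fix a small $\varepsilon>0$. On a normal segment with $Mh(\omega)\le\varepsilon\tau$, the derivative of $f$ in $\zeta$ lies in $[1-\varepsilon,1+\varepsilon]$. The misclassified part of $|\zeta|\le C_1$ then has length $(1+O(\varepsilon))\min(|h(\omega)|,C_1)$. The other segments have base measure at most $C\|h\|^2/(\varepsilon\tau)^2$. By (22) and Lemma 8,

$$
\tau\epsilon=\big(1+O(\varepsilon+\tau^{-1})\big)\int_\Gamma\min(|h|,C_1)\,w\,d\omega+o(\tau^{-1}+\eta).
$$

For large $\tau$, (12) gives $|\beta/\tau+v|\le C_1$ on $\Gamma$. By (22) and (13), the integral is therefore $(1+o(1))\tau\mathcal E_P(\tau)$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

## G The error does not recover at later times

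We prove the last statement of Theorem 1. Every assertion below holds with probability tending to one, for small fixed $\delta$. Set

$$
\tau_\infty=P^{\gamma_\infty},\quad r_\infty=\tau_\infty^{-2/d},\quad N_\infty=r_\infty^{1-d}=r_\infty\tau_\infty^2=P/\tau_\infty,\quad s=P^{-\delta},\quad\tau_0=s\tau_\infty,\quad t_0=\tau_0^3/3.
$$

**Lemma 9.** *Let $\nu>0$ be small and $\|f\|\le\tau_\infty/\nu$. Suppose that $|f|\ge\nu$ at $\nu N_\infty$ or more points of $\Gamma$, pairwise at least $\nu r_\infty$ apart. Then $f$ has test error at least $\nu^{9d}/\tau_\infty$.*

*Proof.* Use coordinates $(\omega,n)$, where $n$ is the signed distance to $\Gamma$. Place disjoint cubes of side $r=\nu^6r_\infty$ around the points. On such a cube there is a polynomial $q$ of bounded degree with $\|f-q\|_\infty^2\le Cr|f|^2_{H^{(d+1)/2}(Q)}$ (Dupont and Scott, 1980, with Sobolev embedding). These squared errors sum to at most $Cr\|f\|^2\le C\nu^4N_\infty$.

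The squared averages of $Mf$ over the bases sum to at most $Cr^{1-d}\|f\|^2$. After discarding $C\nu^2N_\infty$ cubes, each remaining cube has $|f-q|\le\nu/4$ and an average of $Mf$ at most $\nu^{1-3d}\tau_\infty$. Equivalence of norms on polynomials gives

$$
\sup_Q|\partial_nq|\le\frac Cr\operatorname{avg}_Q|q(\omega,n)-q(\omega,0)|\le\nu^{-3d}\tau_\infty.
$$

By Markov's polynomial inequality, $|q(\omega,0)|\ge\nu/2$ on a fixed fraction of the base. Above these points, $f$ keeps its sign for $|n|\le\nu^{3d+1}/(8\tau_\infty)$, whereas $y$ changes sign. The error is at least $c\,\nu N_\infty r^{d-1}\nu^{3d+1}/\tau_\infty\ge\nu^{9d}/\tau_\infty$. ∎

We verify these hypotheses with $\nu=s^9$, for a positive multiple of $f_t$, at every $t\ge t_0$.

**An interpolating function.** Consider the examples with $\tau_\infty|g(x_i)|\le2$. For each, let $3r_i$ be the smaller of $r_\infty$ and the distance to the nearest other such example. Add to $\tau_\infty g$ a smooth bump of height $y_i$ and radius $r_i$ at each of them. The resulting function $f^\circ$ has margin at least one on the whole sample.

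The bumps are disjoint, so $\|f^\circ\|^2\le C\tau_\infty^2+C\sum_ir_i^{-1}$. Given $x_i$, the probability that $r_i<r$ is at most $C(r/r_\infty)^{d-1}$. Thus $\mathbf E\|f^\circ\|^2\le C\tau_\infty^2$, and we may assume that $\|f^\circ\|\le\tau_\infty\log P$.

Apply (20) with $\phi=f^\circ\log t$. For $t\ge t_0$,

$$
\|f_t\|\le3\tau_\infty\log P\log t,\qquad\hat{\mathcal L}(f_t)\le\frac{P\log^2t}t,\qquad\sum_i\alpha_i\le\langle f_t,f^\circ\rangle. \tag{23}
$$

**Isolated examples.** Consider pairs of examples within distance $s^{-6}/\tau_\infty$ of $\Gamma$ that satisfy $\min_\pm|x_i\pm x_j|\le3s^4r_\infty$. Their expected number is at most $Cs^{4(d-1)-12}N_\infty=o(s^2N_\infty)$. We never select an example that belongs to such a pair.

**Times $t_0\le t\le P^3$.** There are $\asymp P/\tau_0$ examples with $|g(x_i)|\le1/\tau_0$. For $\tau\in[\tau_0/2,\tau_0]$, the function $\bar f$ is bounded on them, so $\sigma(-yf)\ge c-CD(\bar f,u)$ there. By Lemma 7, their total charge at time $t_0$ is at least $ct_0/\tau_0$. Each charge is at most $t_0/P$. Hence at least $cP/\tau_0\ge N_\infty$ of them satisfy

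$$
\alpha_i\ge cs^3/r_\infty.
$$

This remains true at all later times.

By (23), $\|f_t\|\le\tau_\infty/s$ and $\sum_i\alpha_i\le\tau_\infty^2/s$. Pairing $f_t$ with $g$ shows that the charge farther than $s^{-6}/\tau_\infty$ from $\Gamma$ is at most $Cs^5N_\infty/r_\infty$. So, for at least $N_\infty/2$ of our examples, the other charges within distance $s^4r_\infty$ of $\pm x_i$ total at most $s^4/r_\infty$.

For such an example, put $r=s^5r_\infty$. Take the $j$-th finite difference of $f_t$ along a geodesic of $\Gamma$ through $\omega(x_i)$, at the nodes $-r,0,r,\dots,(j-1)r$. At the node with coordinate $l$,

$$
K_{x_i}=k(1)-c_L|l|+O(r^2+\tau_0^{-1}).
$$

The remainder is $o(r)$, and the difference of $|l|$ has magnitude $2r$. The example's own charge therefore contributes at least $cs^8$ in magnitude. By (4), the nearby charges contribute at most $C_js^9$, and the distant ones at most $C_j\tau_\infty^2s^{j-2}$. For a large fixed $j$, it follows that $|f_t|\ge s^9$ at one of the nodes. Lemma 9 applies.

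**Times $t\ge P^3$.** By (23), $f=f_t/\log t$ has norm at most $\tau_\infty/s$ and margin at least $1/4$ on every example. Let $\mathcal I$ index the examples within distance $s^2/\tau_\infty$ of $\Gamma$, so that $|\mathcal I|\asymp s^2N_\infty$. Bound the mean using $M\phi$, and the fluctuation by symmetrization, contraction and (4):

$$
\mathbf E\sup_{\|\phi\|\le\tau_\infty/s}\sum_{i\in\mathcal I}|\phi(x_i)-\phi(\omega(x_i))|\le Cs^3N_\infty+C\sqrt{N_\infty\tau_\infty}=o(s^2N_\infty).
$$

Thus $|f(\omega(x_i))|\ge1/8$ for most $i\in\mathcal I$, and Lemma 9 applies again.

In both ranges, $\epsilon\ge s^{81d}/\tau_\infty$. This completes the proof of Theorem 1. ∎

## H Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Equation (3) gives the exact identity

$$
\mathcal E_P(sP^{\gamma_2})=P^{-\gamma}\mathcal E_1(s).
$$

Choose $\delta$ so small that $\gamma_2<\gamma_\infty-\delta$ and $\gamma_\infty+81d\delta<\gamma$. Take $\tau_1$ from Theorem 1 with $\varepsilon=1/2$.

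As a function of $s=\tau P^{-\gamma_2}$, the rescaled error $P^\gamma\epsilon$ converges locally uniformly to $\mathcal E_1$. It is at least $\mathcal E_1(s)/2$ for $\tau_1\le\tau\le P^{\gamma_\infty-\delta}$, and it diverges uniformly at later times. The error is continuous in time, because $f_t$ is nonzero and analytic off finitely many points. A minimizer therefore exists with probability tending to one, and its rescaled position tends to $s_0$.

The quantity $\langle f_t,g\rangle=\sum_i\alpha_i|g(x_i)|$ is nondecreasing, so the norm cannot return to order $P^{\gamma_2}$ at late times. At bounded times the norm is bounded. All times in statements 1 and 3 thus lie in the range where $\lambda\sim\|g\|\tau$. The three statements follow, the first because $s^2\mathcal E_1(s)\to\int_\Gamma|b|$ as $s\to0$. ∎

**Proof of Theorem 3.** Let $f$ now minimize $\hat{\mathcal L}(f)+\|f\|^2/(2\tau^3)$. It is the unique minimizer of the loss at its own norm, and it depends continuously on $\tau$. Let $\bar f$ be its infinite-data counterpart. We work with $\delta/2$ in place of $\delta$.

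*Infinite data.* In the notation of Lemma 3, equation (9) gives $\tau^2\nabla B(h)+h/\tau=O(\tau^{-2})$. Pairing with $h$ yields $\|h\|\le C/\tau$ and $\tau^3B\le C\tau^{-2}$. The first two conclusions of Lemma 3 follow, and so does (10).

*Linear response.* Take $v=R_\tau\xi$, which is (11) with the filter $\chi$. The proof of Lemma 4 applies with $I[\chi]$ in place of $I[m]$. This replaces $\mathcal E_P$ by $\mathcal E_{P/r_d}$, where

$$
r_d=I[\chi]/I[m].
$$

*Comparison.* The function $u=f-\bar f$ minimizes $W+\|\cdot\|^2/(2\tau^2)$. Strong convexity gives (15). For $\tau\ge P^{1/10}$, the function $v$ minimizes $W_0+\|\cdot\|^2/(2\tau^2)$. With $\Delta=u-v$, Lemma 6 gives

$$
\int_\Gamma H_{\theta/2}(\Delta)\,w\,d\omega+\frac{\|\Delta\|^2}{2\tau^2}\prec\mu^8\eta(\eta+[\Delta]).
$$

The left side is at least $s[\Delta]-Cs^2$ for $s=\mu^4\eta$. Hence $[\Delta]\prec\mu^4\eta$. Minimality also gives $W(u)\prec\eta^2$, and therefore $J(u)\prec\eta^2$.

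*Test error.* The charges are $\alpha_i=\tau^3\sigma(-y_if(x_i))/P$. Comparison with $\tau g$ gives $\hat{\mathcal L}(f)\le C/\tau$ and $\|f\|\le C\tau$, so (21) holds. The rest of Appendix F applies unchanged. Since $\|f\|\sim\|g\|\tau$ and $\|f\|$ is continuous in $\tau$, every norm in the stated range is attained.

*The inequality $r_d>1$.* Write $|\chi|_2$ for the norm in $L^2(\mathbb R)$, and put $C_\kappa=|\chi|_2^2\int_0^\infty A^{1-\kappa}e^{-A}dA$. The beta integral and Jensen's inequality give

$$
I[\chi]=C_\kappa\int_0^\infty s^{\kappa-1}e^{-s}ds\ge C_\kappa.
$$

By Minkowski's inequality,

$$
\frac{|m(A,\cdot)|_2}{1+A}\le|\chi|_2\int_0^1s^{3/2}e^{-A(1-s^2)/2}ds\le|\chi|_2\int_0^{1/2}e^{-Ar}dr.
$$

Square this, multiply by $A^{1-\kappa}$ and integrate. Since $6/7\le\kappa<1$,

$$
\frac{I[m]}{C_\kappa}\le\int_0^1\min(s,1-s)\,s^{\kappa-2}ds\le\frac{2^{-\kappa}}\kappa+2^{1/7}\Big(\log2-\frac12\Big)<0.86.
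$$

Both $I[\chi]$ and $I[m]$ depend only on $d$, and their ratio exceeds one. ∎
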